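\documentclass[12pt,a4paper]{article}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Learning the Normalization Measure: Price-and-Choose Risk Sharing
with an Uninformed First Mover}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks where the normalization measure of the price-and-choose
(P\&C) mechanism should come from. In the risk-sharing model of
\citet{ogaku}, prices must average to zero under a fixed measure, whose
choice has no bearing on efficiency under complete information. We keep the
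compact menu and the continuous monetary utilities. The first mover,
however, maximizes her expected payoff knowing only the distribution of the
other participants' assessments, which they know among themselves. The
measure now matters. Every equilibrium is efficient if it is the
distribution of an efficient allocation, whereas in a simple catastrophe
example every full-support measure leads to inefficiency.

The right measure can be learned from the mechanism's own outcomes. Let P\&C
be renewed annually in a stationary environment, with informed participants
who care only about the current year. If the distribution of last year's
allocations serves as the measure and the first mover is myopic, the welfare
loss in year $t$ is at most $(1+\sqrt{2t})e^{-\sqrt{2t}}$ times the largest
possible loss, on every menu and in every equilibrium. The order $\sqrt t$
of the exponent is exact in the worst case over environments, initial
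measures and equilibria. A similar upper bound holds for a forward-looking
first mover when the price level is carried over. If only one allocation is
observed each year, normalizing by the record of past allocations drives the
conditional expected loss to zero almost surely, for every discount factor
below one.
\end{abstract}

\newpage
\section{Introduction}

We study a syndicate that divides a loss among its members by means of the
price-and-choose (P\&C) mechanism of \citet{en}, hereafter EN. Members take
turns quoting a price for every feasible division, the last member picks a
division, and the quoted prices are paid. To stop anyone from quoting high
prices everywhere, each schedule must have mean zero. On EN's finite menu
this is the arithmetic mean. \citet{ogaku} carries the mechanism over to an
infinite menu of risk allocations, where the mean has to be taken under some
probability measure. That paper allows any measure of full support and shows
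that the choice affects payoffs but not the implemented allocations.

This invariance is proved for a first mover who knows exactly how the others
assess the loss. A lead underwriter who opens a negotiation is more likely to
know only how such assessments are distributed. On the other hand, pooling
agreements are renewed year after year and leave a record of the divisions
that were chosen. Does the normalization measure matter when the first mover
is uninformed? If it does, can an organizer who knows nothing about the
participants find the right measure from the record, and how quickly?

We answer these questions for compact menus and continuous utilities. The
first mover maximizes her expected payoff and is the only uninformed
participant. Everyone is committed to the procedure.

\vspace{12pt}

For a fixed measure $\mu$, the outcome is governed by two numbers. One is the
least expected welfare loss $D(\mu)$ among allocation rules whose outcome is
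distributed as $\mu$. The other is the first mover's equilibrium rent
$G(\mu)$ above her $\mu$-average utility. Let $M$ be the largest possible
welfare loss. Theorem~\ref{thm:static} shows that the loss $L$ in any
equilibrium satisfies the sharp inequalities
\[
L+G(\mu)\ \le\ D(\mu)\ \le\ G(\mu)\Big(1+\log\frac{M}{G(\mu)}\Big).
\]
Hence P\&C is efficient if $\mu$ is the distribution of an efficient
allocation. Other measures can fail, and in Example~\ref{ex:cat} all measures
of full support do. The inequalities also say that the equilibrium improves
on a wrong measure by a definite amount. This suggests using the outcome as
the next measure.

\vspace{12pt}

Our main result determines how fast this feedback works. Suppose that the
environment is stationary, that the informed participants care only about the
current year, and that each year's prices are normalized by the distribution
of the previous year's allocations. For a myopic first mover,
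Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the loss $L_t$ in year
$t$ obeys
\[
e^{-34\sqrt t}\ \le\ \sup\frac{L_t}{M}\ \le\
\big(1+\sqrt{2t}\big)e^{-\sqrt{2t}},
\]
where the supremum is over environments, initial measures and equilibria. The
number of renewals needed to guarantee a relative loss of at most
$\varepsilon$ is therefore of exact order $\log^2(1/\varepsilon)$. The upper
bound does not depend on the size or dimension of the menu or on the number
of participants, and it needs no smoothness. The lower bound shows that no
uniform geometric rate exists. The upper bound extends, with adjusted
constants, to a first mover who discounts the future, provided that the price
level is carried over from year to year.

\vspace{12pt}

Finally, a single syndicate produces one allocation a year and not a
distribution. Theorem~\ref{thm:single} shows that this suffices for
convergence. If prices must average to zero over the record of past
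allocations, then the conditional expected loss and the first mover's rent
vanish almost surely. This holds in every equilibrium and for every discount
factor below one, although the first mover knows that today's outcome enters
tomorrow's measure. The organizer only has to keep the record.

\subsection{Related Literature}

\subsubsection{Price-and-choose}

EN prove efficiency on finite menus under complete information, and they also
treat approximately optimizing and adversarial players. \citet{ogaku}
supplies our environment and introduces the general normalization measure.
Lemma~\ref{lem:subgame} below repeats that paper's backward induction without
the full-support requirement. \citet{funaki} add an option to reject prices
and relate the resulting payoffs to cooperative solution concepts. These
implementation results assume that utilities are known to all participants,
and the normalization is fixed in advance.

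\subsubsection{Price caps with lagged weights}

The closest earlier work concerns the regulation of monopolies, because the
constraint $\int p\,d\mu=0$ is a price cap with weights $\mu$. It is known
that a cap whose weights are proportional to the efficient quantities induces
efficient prices \citep{lt}. The idea of using last period's quantities as
weights is due to \citet{vf}. \citet{fv}, \citet{vogelsang} and
\citet{brennan} show that schemes based on such a Laspeyres index lead to
efficient price structures in the long run, including with a forward-looking
firm. See \citet{cowan} and \citet{as} for surveys.

Thus the efficiency of the right measure, and the qualitative convergence of
last year's rule, are counterparts in P\&C of known principles. Those results
concern finitely many products with observed aggregate quantities, and we
know of no worst-case rate in that literature. Our contributions are the
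universal rate, the matching lower bound, and convergence on an infinite menu
from one observation per period. Theorems~\ref{thm:upper} and~\ref{thm:lower}
can also be read as giving the worst-case speed of a Laspeyres cap for a
myopic firm with constant unit costs, when each customer takes one option and
every option, including abstention, may carry a price.

\subsubsection{Outcome distributions as design instruments}

Building on \citet{cgk}, \citet{sw} show that a status quo derived from the
distribution of the efficient allocation makes efficient bargaining
compatible with participation. \citet{js} obtain approximate efficiency by
making reports across many decisions match a known distribution. In those
papers the designer knows the prior, whereas our organizer does not.

We use three standard tools: Kantorovich duality \citep{villani}, a small
proportional price cut to break ties, and the logarithmic gap between welfare
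and revenue, whose extreme case is the equal-revenue distribution
\citep{bbm,hn}.

\medskip
Section~\ref{sec:prelim} sets out the model. Section~\ref{sec:static} treats
a fixed measure. Section~\ref{sec:renewal} finds the speed of last year's
rule, and Section~\ref{sec:single} turns to a single syndicate.
Section~\ref{sec:conclusion} lists what remains open. The lemmas are proved
in the appendices.

\section{Preliminaries: Information, mechanism and welfare loss}
\label{sec:prelim}

\subsection{Primitives}

Let $(\Omega,\mathcal F,\mathbb P)$ be an atomless probability space with
separable $L^1$. Players $1,\dots,n$, where $n\ge2$, share an aggregate risk
$X\in L^\infty$. A \emph{menu} $K$ is a nonempty weak$^\ast$-compact set of
allocations $\xi\in(L^\infty)^n$ with $\sum_i\xi_i=X$. The leading example is
the set $\Delta_X$ of allocations whose components all lie between $0$ and
$X$ \citep[Lemma~1]{ogaku}. Its nonempty finite subsets are menus too. Since
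$L^1$ is separable, every menu is metrizable. We write $\mathcal P(K)$ for the
Borel probability measures on $K$, with the topology of weak convergence, and
$\ip{f}{\mu}:=\int f\,d\mu$.

Players evaluate their shares by monetary utilities, so sure transfers enter
payoffs additively. The assessments of players $2,\dots,n$, such as their
priors and their tolerance of risk or ambiguity, are collected in a
\emph{type} $\theta$.

\begin{assumption}[Continuity and information]\label{ass}
The type has distribution $\pi$ on a compact metric space $\Theta$. Utilities
satisfy $U_1\in C(K)$ and $U_i\in C(\Theta\times K)$ for $i\ge2$. The type is
common knowledge among players $2,\dots,n$, whom we call \emph{informed}.
Player~1 knows $\pi$ and the functions $U_i$, but not $\theta$, and she
maximizes her expected payoff.
\end{assumption}

This assumption is maintained throughout. For $n=2$ it describes ordinary
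one-sided private information. Put $W:=\sum_iU_i$, and define the
\emph{shortfall} and its largest value by
\[
\ell(\theta,\xi):=\max_{\eta\in K}W(\theta,\eta)-W(\theta,\xi),
\qquad M:=\max_{\Theta\times K}\ell .
\]
An allocation is transfer-Pareto efficient at $\theta$ exactly when its
shortfall is zero \citep[Proposition~1]{ogaku}. To avoid trivialities we
assume $M>0$.

\subsection{The mechanism}

Fix a normalization measure $\mu\in\mathcal P(K)$, not necessarily of full
support. Players $i=1,\dots,n-1$ in turn post schedules $p^{i+1}\in C(K)$ with
$\ip{p^{i+1}}{\mu}=0$. Player $n$ then picks $\xi\in K$, possibly at random.
Player $i$ receives $U_i-p^i+p^{i+1}$ evaluated at $\xi$, where
$p^1=p^{n+1}=0$. The informed players behave like a single chooser.

\begin{lemma}\label{lem:subgame}
Fix $\theta$ and $p^2\in C(K)$. A lottery over $K$ is the outcome of a
subgame-perfect equilibrium among players $2,\dots,n$ if and only if it is
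carried by the maximizers of $\sum_{i\ge2}U_i(\theta,\cdot)-p^2$.
\end{lemma}
\noindent\emph{Proof: see Appendix~\ref{app:subgame}.}

\medskip
Call $m:=U_1+p^2$ the first mover's \emph{markup}. By
Lemma~\ref{lem:subgame}, the informed players minimize $\ell(\theta,\cdot)+m$.

A \emph{plan} is a probability measure $\gamma$ on $\Theta\times K$ with first
marginal $\pi$. We denote its second marginal by $\nu_\gamma$. A plan is a
\emph{response} to $m$ if $\xi$ minimizes $\ell(\theta,\cdot)+m$ for
$\gamma$-almost every $(\theta,\xi)$. Responses exist by the measurable
maximum theorem \citep[Theorem~18.19]{ab}. Since
$\ip{m}{\mu}=\ip{U_1}{\mu}$, the expected payoff of player~1 is
\[
\ip{m}{\nu_\gamma}=\ip{U_1}{\mu}+\ip{m}{\nu_\gamma-\mu}.
\]
The last term is her \emph{rent}. Adding a constant to $m$ changes neither the
responses nor the rent. We may therefore let her choose any $m\in C(K)$ and
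leave it to the normalization to fix the constant.

\begin{definition}
An \emph{equilibrium} consists of a response to each markup and a markup that
maximizes the rent given these responses. Its \emph{outcome} is the pair
$(m,\gamma)$ that is played.
\end{definition}

No tie-breaking rule is imposed on the informed players.

\subsection{Welfare loss and calibration}

The \emph{loss} of a plan is $L(\gamma):=\int\ell\,d\gamma$. The plan is
\emph{efficient} if its loss is zero. Define
\begin{align*}
D(\mu)&:=\min\{L(\gamma):\gamma\text{ is a plan with }\nu_\gamma=\mu\},\\
G(\mu)&:=\sup\{\ip{m}{\nu_\gamma-\mu}:m\in C(K),\
\gamma\text{ is a response to }m\}.
\end{align*}
Thus $D(\mu)$ is the optimal transport cost from $\pi$ to $\mu$. Taking $m=0$
shows that $G\ge0$.

\begin{definition}
The measure $\mu$ is \emph{calibrated} if $D(\mu)=0$, that is, if it is the
distribution of the allocation under some efficient plan.
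\end{definition}

Let $\varphi_m(\theta):=\min_\xi\{\ell(\theta,\xi)+m(\xi)\}$. Let
$\mathcal M$ be the set of $m\in C(K)$ with $\min m=0$ and
\[
|m(\xi)-m(\eta)|\le\max_\theta|\ell(\theta,\xi)-\ell(\theta,\eta)|
\qquad\text{for all }\xi,\eta\in K.
\]
Its members take values in $[0,M]$. For $\mu,\mu'\in\mathcal P(K)$, put
$\|\mu-\mu'\|:=\sup_{m\in\mathcal M}|\ip{m}{\mu-\mu'}|$, which is at most $M$.

\begin{lemma}\label{lem:tools}~
\begin{itemize}
\item[(i)] The sets $\mathcal M$ and
$\mathcal A:=\{(m,\gamma):m\in\mathcal M,\ \gamma\text{ a response to }m\}$
are compact. If $\gamma$ is a response to some $m\in C(K)$, then it is a
response to a member of $\mathcal M$ that yields at least the same rent.
\item[(ii)] For every $\mu$,
\[
G(\mu)=\max_{(m,\gamma)\in\mathcal A}\ip{m}{\nu_\gamma-\mu},\qquad
D(\mu)=\max_{m\in\mathcal M}\Big\{\int\varphi_m\,d\pi-\ip{m}{\mu}\Big\}.
\]
Both functions are convex, continuous, and $1$-Lipschitz for $\|\cdot\|$.
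\item[(iii)] If $(m,\gamma)$ attains $G(\mu)$ and $0<\varepsilon<1$, then the
markup $(1-\varepsilon)m$ earns at least $(1-\varepsilon)G(\mu)$ under every
response.
\end{itemize}
\end{lemma}
\noindent\emph{Proof: see Appendix~\ref{app:tools}.}

\medskip
The next lemma lets us specify examples on finite menus directly by their
shortfalls. Multiplying $\ell$ by a positive constant rescales markups, rents,
losses and $M$ alike.

\begin{lemma}\label{lem:realize}
Let $\ell$ be continuous on $\Theta\times\{1,\dots,N\}$ with
$\min_j\ell(\theta,j)=0$ for all $\theta$. Some positive multiple of $\ell$ is
the shortfall of a two-player problem whose menu is an $N$-element subset of
$\Delta_X$ and whose players evaluate risks by expectations under their own
priors.
\end{lemma}
\noindent\emph{Proof: see Appendix~\ref{app:realize}.}

\section{Price-and-Choose with a fixed normalization measure}
\label{sec:static}

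\begin{theorem}[Loss, rent and calibration]\label{thm:static}
Let $\mu\in\mathcal P(K)$.
\begin{itemize}
\item[(i)] An equilibrium exists. The equilibrium outcomes are exactly the
pairs $(m,\gamma)$ that attain $G(\mu)$.
\item[(ii)] Every equilibrium outcome satisfies
\[
L(\gamma)+G(\mu)\le D(\mu)\le G(\mu)\Big(1+\log\frac{M}{G(\mu)}\Big),
\]
where the right side is $0$ if $G(\mu)=0$.
\item[(iii)] The following are equivalent: $\mu$ is calibrated; some
equilibrium outcome has $\nu_\gamma=\mu$; $G(\mu)=0$. In that case the plans
played in equilibrium are exactly the efficient plans.
\end{itemize}
\end{theorem}

\begin{proof}
Step 1: The rent never exceeds $G(\mu)$. By Lemma~\ref{lem:tools}(iii),
player~1 can come arbitrarily close to it whatever the responses are. So every
equilibrium outcome attains $G(\mu)$. Conversely, a pair attaining $G(\mu)$
exists by Lemma~\ref{lem:tools}(ii). Any such pair becomes an equilibrium once
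arbitrary responses are assigned to the other markups.

Step 2: A response $\gamma$ to $m$ minimizes $\int(\ell+m)\,d\gamma'$ over all
plans $\gamma'$. Comparison with a plan that attains $D(\mu)$ gives
\begin{equation}\label{eq:basic}
L(\gamma)+\ip{m}{\nu_\gamma-\mu}\le D(\mu)
\qquad\text{for every $m$ and every response $\gamma$ to $m$.}
\end{equation}
This proves the first inequality in (ii), and also $G(\mu)\le M$.

Step 3: Let $m\in\mathcal M$ attain the formula for $D(\mu)$ in
Lemma~\ref{lem:tools}(ii). Set
\[
f(\lambda):=\int\varphi_{\lambda m}\,d\pi-\lambda\ip{m}{\mu},
\qquad 0\le\lambda\le1 .
\]
This function is Lipschitz, with $f(0)=0$ and $f(1)=D(\mu)$. If $\gamma$ is a
response to $\lambda m$, then
$f(\lambda')\le L(\gamma)+\lambda'\ip{m}{\nu_\gamma-\mu}$ for all $\lambda'$,
with equality at $\lambda'=\lambda$. At each $\lambda\in(0,1)$ where $f$ is
differentiable, it follows that
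\[
f'(\lambda)=\ip{m}{\nu_\gamma-\mu}\le\min\{M,\ G(\mu)/\lambda\}.
\]
Integration over $(0,1)$ yields the second inequality in (ii).

Step 4: The efficient plans are the responses to $m=0$. If $\mu$ is
calibrated, (ii) shows that $G(\mu)=0$ and that every equilibrium plan is
efficient. By (i), every efficient plan, paired with $m=0$, is then an
equilibrium outcome, and one of these plans has $\nu_\gamma=\mu$. Next, an
equilibrium with $\nu_\gamma=\mu$ has zero rent, so $G(\mu)=0$. Finally,
$G(\mu)=0$ implies $D(\mu)=0$ by (ii).
\end{proof}

We record two consequences. Taking $\mu=\nu_\gamma$ in \eqref{eq:basic} shows
that
\begin{equation}\label{eq:LD}
L(\gamma)=D(\nu_\gamma)\qquad\text{for every response }\gamma .
\end{equation}
Also, $g\mapsto g(1+\log(M/g))$ is an increasing homeomorphism of $[0,M]$.
With $\psi$ denoting its inverse, part (ii) gives
\begin{equation}\label{eq:psi}
G(\mu)\ge\psi(D(\mu)).
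\end{equation}

\begin{remark}[Complete information]
If there is only one type, the markup $m=-\ell$ makes the informed players
indifferent among all allocations, and $G(\mu)=D(\mu)$. Part (ii) then gives
$L=0$ for every $\mu$, as in \citet{ogaku}.
\end{remark}

\begin{remark}[Sharpness]
Both inequalities in (ii) can bind at once. Take two allocations with
$\ell(\theta,\xi^0)=\theta$ and $\ell(\theta,\xi^1)=0$. Let
$\mu=\delta_{\xi^0}$ and $\Theta=[g,M]$, where $0<g\le M$, and let
$\pi([r,M])=g/r$ for $r\in\Theta$. A markup difference $r$ earns at most $g$,
and $r=M$ earns $g$ when type $M$ picks $\xi^1$. In that equilibrium $G=g$,
$L=g\log(M/g)$ and $D=G+L$.
\end{remark}

\begin{example}[Disagreement about the probability of a catastrophe]
\label{ex:cat}
Let $n=2$, $X=-1_A$ with $\mathbb P(A)=\frac12$, and $K=\Delta_X$. Player~1
takes expectations under $\mathbb P$. Player~2 takes expectations under a
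prior that gives $A$ probability $\frac12-\theta$ and agrees with $\mathbb P$
conditionally on $A$ and on $A^c$. The type is uniform on
$[-\frac12,\frac12]$. Write $a(\xi):=-\mathbb E[\xi_2\mid A]\in[0,1]$ for the
share of player~2. Then $\ell(\theta,\xi)=\theta^+-\theta a(\xi)$. We claim
that, for every $\mu$ and in every equilibrium,
\[
G(\mu)=\tfrac12D(\mu),\qquad L(\gamma)=\tfrac14D(\mu).
\]

Let $b$ be a nondecreasing function such that $b(\theta)$ has the law of $a$
under $\mu$. By the rearrangement inequality,
$D(\mu)=\frac18-\int\theta b(\theta)\,d\theta$. Given $m$, the function
$V(\theta):=\max_\xi\{\theta a(\xi)-m(\xi)\}$ is convex, and $V'(\theta)$ is
the chosen share for almost every $\theta$. Hence
$\ip{m}{\nu_\gamma}=\int(\theta V'-V)\,d\theta$. Now integrate the inequality
$m(\xi)\ge\frac\theta2a(\xi)-V(\frac\theta2)$ under a coupling of $\pi$ and
$\mu$ with $a(\xi)=b(\theta)$. This bounds the rent by
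\begin{align*}
&\int\Big[\theta V'(\theta)-V(\theta)+V(\tfrac\theta2)
-\tfrac\theta2b(\theta)\Big]d\theta\\
&\qquad=\int_{|\theta|>1/4}\big(2\theta-\tfrac12\operatorname{sgn}\theta\big)
V'(\theta)\,d\theta-\tfrac12\int\theta b(\theta)\,d\theta
\ \le\ \tfrac12D(\mu).
\end{align*}
The identity follows from Fubini's theorem, and the last step uses
$0\le V'\le1$. Equality throughout requires, almost everywhere,
$V'(\theta)=1_{\{\theta>0\}}$ for $|\theta|>\frac14$ and
$V'(\theta)=b(2\theta)$ for $|\theta|<\frac14$. For a convex $V$ with this
derivative, the markup $m(\xi)=\max_\theta\{\theta a(\xi)-V(\theta)\}$
attains equality. The equilibrium loss is therefore
$\int_{|\theta|<1/4}(\theta^+-\theta b(2\theta))\,d\theta=\frac14D(\mu)$.

Thus P\&C is efficient here if and only if $\mu$ puts mass $\frac12$ on each
of the two allocations in which one player bears the entire loss. No measure
of full support has this property.
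\end{example}

\section{Normalizing by last year's allocations}\label{sec:renewal}

An organizer who knows neither the utilities nor $\pi$ cannot compute a
calibrated measure. By Theorem~\ref{thm:static}(iii), however, the calibrated
measures are those that reproduce themselves in equilibrium. We now look for
one by iteration.

\subsection{The renewal rule}

In each year $t=1,2,\dots$, player~1 posts one schedule $p_t$ to a continuum
of groups of informed players, whose types are distributed as $\pi$. They care
only about the current year, so they play a response $\gamma_t$ to
$m_t=U_1+p_t$. The distribution $\nu_t:=\nu_{\gamma_t}$ is observed. Starting
from $p_0=0$ and any $\nu_0\in\mathcal P(K)$, the \emph{renewal rule} requires
\begin{equation}\label{eq:rule}
\ip{p_t}{\nu_{t-1}}=\ip{p_{t-1}}{\nu_{t-1}}.
\end{equation}
The other players' schedules have mean zero under $\nu_{t-1}$.

Player~1 discounts her payoffs $\Pi_t:=\ip{m_t}{\nu_t}$ by a factor
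$\beta\in[0,1)$. An equilibrium specifies a response for every history and
current markup, together with a strategy of player~1 that is optimal after
every history. If she is myopic ($\beta=0$), the right side of
\eqref{eq:rule} is a lump sum. It can then be replaced by zero, as in the
original mechanism, without changing the equilibrium allocations.

Let $r_t:=\ip{m_t}{\nu_t-\nu_{t-1}}$ and $\Pi_0:=\ip{U_1}{\nu_0}$. By
\eqref{eq:rule}, $\Pi_t=\Pi_{t-1}+r_t$. Since $r_t\le M$, we may rearrange
sums to get
\begin{equation}\label{eq:value}
(1-\beta)\sum_{s\ge0}\beta^s\Pi_{t+s}=\Pi_{t-1}+\sum_{s\ge0}\beta^sr_{t+s}.
\end{equation}
Appendix~\ref{app:exist} shows that an equilibrium exists for every $\beta$.
We write $L_t:=L(\gamma_t)$.

\subsection{Speed of convergence}

\begin{theorem}[Upper bound]\label{thm:upper}
Under the renewal rule, for every initial measure, every $\beta\in[0,1)$,
every equilibrium and every $t\ge1$,
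\[
L_t\le\frac{M}{1-\beta}\Big(1+\sqrt{2(1-\beta)t}\Big)
e^{-\sqrt{2(1-\beta)t}} .
\]
\end{theorem}

\begin{proof}
Put $L_0:=D(\nu_0)$ and
$\overline L_t:=(1-\beta)\sum_{s\ge0}\beta^sL_{t+s}\in[0,M]$.

Step 1: By \eqref{eq:basic} and \eqref{eq:LD}, $r_t\le L_{t-1}-L_t$. Summation
gives
\[
\sum_{s\ge0}\beta^sr_{t+s}\le L_{t-1}-\overline L_t .
\]
Player~1 could instead secure $r_t\ge(1-\varepsilon)G(\nu_{t-1})$ by
Lemma~\ref{lem:tools}(iii), and then make all later $r_{t+s}$ zero by posting
constant markups. By \eqref{eq:value}, optimality and \eqref{eq:psi},
\[
L_{t-1}-\overline L_t\ge G(\nu_{t-1})\ge\psi(L_{t-1}).
\]
In particular,
$\overline L_{t-1}=(1-\beta)L_{t-1}+\beta\overline L_t\le L_{t-1}$. Since
$\psi$ is increasing,
\begin{equation}\label{eq:recursion}
\overline L_{t-1}-\overline L_t=(1-\beta)(L_{t-1}-\overline L_t)
\ge(1-\beta)\psi(\overline L_{t-1}).
\end{equation}

Step 2: We may assume $\overline L_t>0$. For $s\le t$, write
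$\overline L_s=M(1+u_s)e^{-u_s}$ with $u_s\in[0,\infty)$. Then
$\psi(\overline L_s)=Me^{-u_s}$, and $u_s$ is nondecreasing in $s$. Inequality
\eqref{eq:recursion} gives
\[
(1-\beta)e^{-u_{s-1}}\le\int_{u_{s-1}}^{u_s}ue^{-u}\,du
\le e^{-u_{s-1}}\,\frac{u_s^2-u_{s-1}^2}{2}.
\]
Hence $u_t^2\ge2(1-\beta)t$. The claim follows because $(1+u)e^{-u}$ is
decreasing and $(1-\beta)L_t\le\overline L_t$.
\end{proof}

\subsection{A matching lower bound}

In Example~\ref{ex:cat}, a myopic first mover divides the loss by four every
year. One might expect some geometric rate to hold uniformly, with the square
root in Theorem~\ref{thm:upper} coming only from the proof. The next theorem
rules this out.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $T\ge1$ there are a two-player risk-sharing problem with a finite
menu and finitely many types, an initial measure, and an equilibrium of the
renewal rule with $\beta=0$, such that
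\[
L_T\ge Me^{-34\sqrt T}.
\]
\end{theorem}

The construction has $k\approx\sqrt T$ layers. Each layer holds a quarter as
much surplus as the one before and takes $k$ years to clear. Within a layer,
the gains form an equal-revenue ladder, which player~1 descends one stage a
year. The difficulty is to stop her from working on all layers at once. For
this purpose we add heavily weighted types, called guards, who make it costly
to reverse certain inequalities between markups. The guards link many copies
of the current layer end to end. The small prices in these copies then add up
to a prohibitive price in every later layer.

\begin{proof}
By Lemma~\ref{lem:realize}, it suffices to give a finite set of options,
weighted types, and their shortfalls. We normalize the weights in the last
step.

\medskip
\noindent Step 1 (the environment).
Let $k:=\lfloor\sqrt T\rfloor+1$ and $J:=16^k$, so that $k\ge2$ and $T<k^2$.
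The indices are a layer $d\in\{1,\dots,k\}$, a stage $i\in\{1,\dots,k\}$ and a
copy $j\in\{1,\dots,J\}$. We identify $(d,i)$ with the year $(d-1)k+i$. Put
\[
v_{di}:=4^{3k+1-d-2i}\ge4,\qquad M:=Jv_{11}=4^{5k-2}.
\]
There are $N:=kJ(k+2)$ \emph{basic} options $a_{dj}$, $b_{dj}$ and $c_{dji}$.
For each ordered pair $(x,y)$ of distinct basic options there is one more
option $z_{xy}$. The types are of two kinds.
\begin{itemize}
\item A \emph{buyer} $e$ has an origin, a destination and a value $v_e$. Its
shortfall is $v_e$ at the origin, $0$ at the destination and $M$ elsewhere.
For each $d,j,i$ there are two buyers of year $(d,i)$, both with origin
$a_{dj}$. One has destination $b_{dj}$ and value $v_{di}$. The other has
destination $c_{dji}$ and value $v_{di}/4$. A buyer in layer $d$ has weight
$q_e:=4^{-d}/v_e$.
\item For each ordered pair $(x,y)$ of distinct basic options there is a
\emph{guard} of weight $w:=2kJ$. Its shortfall is $0$ at $x$, $y$ and
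$z_{xy}$, and $M$ elsewhere.
\end{itemize}
All values are at least $1$, and $\sum_eq_ev_e\le w/3$. Hence
\begin{equation}\label{eq:weights}
\sum_eq_e(1+v_e)\le w .
\end{equation}
The \emph{price} $\rho_e(m)$ faced by buyer $e$ is the markup at its
destination minus the markup at its origin.

\medskip
\noindent Step 2 (the path).
For $t=(d,i)$, let $\mathcal C_t$ be the following system of inequalities on a
markup $m$. An equality counts as two inequalities, and we identify the
inequality $m(x)\le m(y)$ with the pair $(x,y)$.
\begin{itemize}
\item[(C1)] $m(c_{dji})\le m(b_{dj})$ for all $j$, and
$m(c_{d'ji'})=m(b_{d'j})$ for all $j$ and all years $(d',i')>t$.
\item[(C2)] $m(a_{d'j'})\le m(a_{dj})$ and $m(b_{dj})\le m(b_{d'j'})$ for all
$j,j'$ and all $d'>d$.
\item[(C3)] If $i\ge2$, then $m(b_{dj})\le m(a_{d,j+1})$ for all $j<J$.
\end{itemize}
Let $m_0$ equal $0$ at every $a$-option and $M$ at every $b$- and $c$-option.
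For $t=(d,i)$, let $m_t$ vanish on the layers before $d$ and agree with $m_0$
on the layers after $d$. On layer $d$, set
\[
m_t(a_{dj})=(j-1)v_{di},\qquad m_t(b_{dj})=jv_{di},\qquad
m_t(c_{dji'})=
\begin{cases}(j-\frac34)v_{di},&i'\le i,\\ jv_{di},&i'>i.\end{cases}
\]
For all $t\ge0$, set $m_t(z_{xy}):=\min\{m_t(x),m_t(y)\}$. Then
$0\le m_t\le M$.

Both $m_t$ and $m_{t-1}$ satisfy $\mathcal C_t$. For $m_t$, and for $m_{t-1}$
when $i\ge2$, this can be read from the display. When $i=1$, the markup
$m_{t-1}$ agrees with $m_0$ on the layers from $d$ on. Then (C1) and (C2) hold
with equality, and (C3) is absent.

For $0\le t\le T$, define a plan $\gamma_t$ as follows. Buyers of years up to
$t$ pick their destinations, and the other buyers pick their origins. The
guard of $(x,y)$ picks $x$ if $(x,y)\in\mathcal C_{t+1}$, and $z_{xy}$
otherwise.

This plan is a response to $m_t$. Indeed, since $0\le m_t\le M$, an option
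with shortfall $M$ is never better than one with shortfall $0$. A buyer has
$\rho_e(m_t)\le v_e$ exactly when its year is at most $t$. A guard's choice is
optimal because $m_t$ satisfies $\mathcal C_{t+1}$.

Let $\nu_t:=\nu_{\gamma_t}$, with $\nu_0$ as the initial measure. Fix
$t=(d,i)\le T$. The rent of a markup $m$ under the measure $\nu_{t-1}$ is the
weighted sum, over types, of the mean of $m$ at the type's current choice
minus $m$ at its choice in $\gamma_{t-1}$. Consider $(m_t,\gamma_t)$. A guard
contributes nothing, since $m_t$ equals $\min\{m_t(x),m_t(y)\}$ at both of its
choices. Among the buyers, only the $2J$ of year $t$ move, and each faces a
price equal to its value. The rent is therefore $2J4^{-d}$. We show next that
no markup earns more.

\medskip
\noindent Step 3 (the guards enforce $\mathcal C_t$).
Take any markup $m$ and any response to it. Let $h(y):=y1_{\{y\le1\}}$, and
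put
\[
R(m):=\sum_{e\text{ of year }\ge t}q_ev_e\,h\big(\rho_e(m)/v_e\big),\qquad
S:=\sum_{(x,y)\in\mathcal C_t}\big(m(x)-m(y)\big)^+ .
\]
The markup at a type's choice is at most the markup at any of its options with
zero shortfall. So buyers of earlier years and guards contribute at most $0$,
and the guard of $(x,y)\in\mathcal C_t$ contributes at most
$-w(m(x)-m(y))^+$. For the same reason, a buyer of year $t$ or later
contributes at most $q_e\rho_e(m)$. If $\rho_e(m)>v_e$, that buyer does not
pick its destination. Its choice then has shortfall at least $v_e$, and hence
a markup no higher than at its origin, so it contributes at most $0$. The rent
is thus at most $R(m)-wS$.

For a basic option $y$, let $m'(y)$ be the maximum of $m(x)$ over $x=y$ and
all $x$ from which a chain of pairs in $\mathcal C_t$ leads to $y$. Then $m'$
satisfies $\mathcal C_t$, and so does $m'':=m'/(1+S)$. Chains can be taken
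without repetition, so $m\le m'\le m+S$. Write $\rho,\rho',\rho''$ for the
prices of buyer $e$ under the three markups. Then $|\rho-\rho'|\le S$.

If $\rho\le v_e$, then $\rho''\le(v_e+S)/(1+S)\le v_e$, and
\[
\rho-\rho''=(\rho-\rho')+S\rho''\le S(1+v_e).
\]
If $\rho>v_e$, the buyer's term is $0$ in $R(m)$ and at least $-q_eS$ in
$R(m'')$. By \eqref{eq:weights}, $R(m)-wS\le R(m'')$. It remains to bound $R$
on markups that satisfy $\mathcal C_t$.

\medskip
\noindent Step 4 (it does not pay to run ahead).
Let $m$ satisfy $\mathcal C_t$. We use the fact that, for any real $y$, a sum
of terms $h(4^sy)$ over finitely many distinct integers $s$ is at most
$\frac43$.

Consider copy $j$ of layer $d$, and put
$y_j:=(m(b_{dj})-m(a_{dj}))/v_{di}$. Its remaining buyers have values
$4^{-s}v_{di}$ for $s=0,\dots,2(k-i)+1$. By (C1) they all face the price
$y_jv_{di}$, except that buyer $s=1$ may face a lower one. Measure their total
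contribution to $R(m)$ in units of $4^{-d}$.
\begin{itemize}
\item If $y_j\le\frac14$, it is at most $\sum_sh(4^sy_j)$. This is at most
$\frac43$, and at most $y_j$ when $y_j<0$.
\item If $y_j>\frac14$, only $s=0$ and $s=1$ can contribute, and the total is
at most $h(y_j)+1$.
\end{itemize}
In every case the copy contributes at most $\min\{2,\frac43+\frac23y_j\}$.

If every buyer in the later layers faces a price above its value, those layers
contribute nothing, and $R(m)\le2J4^{-d}$.

Otherwise, (C1) gives $m(b_{d'j'})-m(a_{d'j'})\le v_{d'1}\le v_{d1}/4$ for
some $d'>d$ and some $j'$. If $i=1$, then (C2) yields $y_j\le\frac14$ for all
$j$. If $i\ge2$, then (C3) and (C2) yield
\[
v_{di}\sum_jy_j\le m(b_{dJ})-m(a_{d1})\le\frac{v_{d1}}4\le\frac{Jv_{di}}4 .
\]
Either way, the average of the $y_j$ is at most $\frac14$, so layer $d$
contributes at most $\frac32J4^{-d}$. In a copy of a later layer $d'$, all
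buyers face one price by (C1), and their values are distinct powers of $4$.
That copy contributes at most $\frac43\,4^{-d'}$. Summing over copies and
layers,
\[
R(m)\le\Big(\frac32+\frac49\Big)J4^{-d}<2J4^{-d}.
\]

\medskip
\noindent Step 5 (the remaining loss).
By Steps 2--4, $(m_t,\gamma_t)$ attains $G(\nu_{t-1})$ for $1\le t\le T$. By
Theorem~\ref{thm:static}(i), it is an equilibrium outcome of that year's game.
Playing any one-year equilibrium at all other histories gives an equilibrium
for $\beta=0$.

In year $T$, the $2J$ buyers of year $k^2$ are still at their origins, and
each has weighted shortfall $4^{-k}$. The total weight of all types is at most
$wN^2$. Since $k^3(k+2)^2\le4k^5\le4\cdot16^k$,
\[
\frac{L_T}{M}\ge\frac{2J4^{-k}}{wN^2M}
=\frac{16\cdot4^{-10k}}{k^3(k+2)^2}\ge4^{-12k}\ge e^{-34\sqrt T}.
\]
The last step uses $k\le2\sqrt T$.
\end{proof}

The problem constructed here depends on $T$ and has $e^{O(\sqrt T)}$
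allocations. Its slow path uses the guards' freedom to break ties.
Theorem~\ref{thm:lower} thus limits what can be guaranteed across all
equilibria, which is the standard of full implementation. It does not assert
that every equilibrium is slow.

\section{Normalizing by the record of a single syndicate}\label{sec:single}

Now let one syndicate meet each year, with types $\theta_1,\theta_2,\dots$
drawn independently from $\pi$. The organizer sees only the chosen allocations
$\xi_1,\xi_2,\dots$. Fix any $\mu_0\in\mathcal P(K)$ and put
\[
\mu_t:=\frac{\mu_0+\delta_{\xi_1}+\dots+\delta_{\xi_t}}{t+1}.
\]
Under the \emph{record rule}, all schedules in year $t$ must have mean zero
under $\mu_{t-1}$. If $\mu_0$ has full support, then so does every $\mu_t$, and
each year's procedure is exactly the one in \citet{ogaku}.

As before, the informed players care only about the current year, and player~1
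has discount factor $\beta\in[0,1)$. Equilibrium is defined as in
Section~\ref{sec:renewal}, with measurable strategies and with histories made
up of past markups and allocations. Appendix~\ref{app:exist} shows that one
exists. Given the history, $(\theta_t,\xi_t)$ is drawn from a response
$\gamma_t$ to the markup $m_t$. Put
\[
\nu_t:=\nu_{\gamma_t},\qquad L_t:=L(\gamma_t),\qquad
r_t:=\ip{m_t}{\nu_t-\mu_{t-1}}.
\]
Thus $L_t$ and $r_t$ are the conditional expected loss and rent in year $t$.

\begin{theorem}[Efficiency from one observation a year]\label{thm:single}
Under the record rule, for every $\mu_0$, every $\beta\in[0,1)$ and every
equilibrium, the following hold almost surely: $L_t\to0$, $r_t\to0$, and every
limit point of $(\mu_t)$ is calibrated.
\end{theorem}

\begin{proof}
Step 1: We show that player~1 becomes nearly myopic. Let
$H(\mu):=\ip{U_1}{\mu}+G(\mu)$. Her expected payoff in a year with measure
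$\mu$ is at most $H(\mu)$. Fix $\varepsilon>0$. By Lemma~\ref{lem:tools} and
the compactness of $\mathcal P(K)$, there is a finite list of markups such
that, at each $\mu$, one of them guarantees her $H(\mu)-\varepsilon$. Using
the first such markup in every year is a measurable strategy.

Let $B:=M+\max U_1-\min U_1$. Since
$\mu_t-\mu_{t-1}=(\delta_{\xi_t}-\mu_{t-1})/(t+1)$, we have, whatever is
played,
\[
|H(\mu_{t-1+s})-H(\mu_{t-1})|\le sB/t\qquad\text{for all }s\ge0 .
\]
Her equilibrium value from year $t$ on is therefore at most
\[
\ip{U_1}{\mu_{t-1}}+r_t+\sum_{s\ge1}\beta^s\big(H(\mu_{t-1})+sB/t\big).
\]
Letting $\varepsilon\to0$ in the strategy above shows that it is at least
$\sum_{s\ge0}\beta^s(H(\mu_{t-1})-sB/t)$. Hence
\begin{equation}\label{eq:myopic}
G(\mu_{t-1})-\frac Ct\le r_t\le G(\mu_{t-1}),
\qquad C:=\frac{2B\beta}{(1-\beta)^2}.
\end{equation}

Step 2: Let $\bar\mu_t:=(\mu_0+\nu_1+\dots+\nu_t)/(t+1)$. For fixed
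$m\in\mathcal M$, the terms $m(\xi_s)-\ip{m}{\nu_s}$ are bounded martingale
differences. By the strong law for martingales,
$\ip{m}{\mu_t-\bar\mu_t}\to0$ almost surely. Since $\mathcal M$ has finite
nets of arbitrarily small radius, $\|\mu_t-\bar\mu_t\|\to0$ almost surely. We
work on this event.

Step 3: Put $d_t:=D(\bar\mu_t)$ and
$e_t:=2\|\mu_{t-1}-\bar\mu_{t-1}\|+C/t$, so that $e_t\to0$. Combine
\eqref{eq:basic}, \eqref{eq:myopic}, the Lipschitz property of $D$ and $G$,
and \eqref{eq:psi} to obtain
\begin{equation}\label{eq:step}
L_t\le D(\mu_{t-1})-r_t\le d_{t-1}-\psi(d_{t-1})+e_t .
\end{equation}
By \eqref{eq:LD} and the convexity of $D$,
\[
d_t\le\frac{t\,d_{t-1}+L_t}{t+1}
\le d_{t-1}-\frac{\psi(d_{t-1})-e_t}{t+1}.
\]
Fix $\eta\in(0,M]$, and consider years so late that
$e_t\le\min\{\eta,\psi(\eta)/2\}$. Whenever $d_{t-1}\ge\eta$, the sequence
falls by at least $\psi(\eta)/(2t+2)$. These decrements are not summable, so
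it eventually drops below $\eta$. From below $\eta$ it rises by at most $\eta$
in one year. Thus $\limsup d_t\le2\eta$, and so $d_t\to0$.

Now \eqref{eq:step} gives $L_t\to0$. By Step~2, $D(\mu_t)\to0$, so every limit
point of $(\mu_t)$ is calibrated by the continuity of $D$. Finally,
$0\le G\le D$ and \eqref{eq:myopic} give $r_t\to0$.
\end{proof}

If the efficient allocation is unique for almost every type, there is only one
calibrated measure, and $\mu_t$ converges to it almost surely. In all cases
the first mover's surplus over her average utility disappears in the limit,
with no auction for the right to move first.

\section{Conclusion}\label{sec:conclusion}

When the first mover does not know the other participants' assessments, the
normalization measure of P\&C affects efficiency. A calibrated measure
restores full implementation, and the organizer can approach one by feeding
outcomes back into the mechanism. With last year's distribution and a myopic
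first mover, the worst-case relative loss after $t$ years is
$e^{-\Theta(\sqrt t)}$. With one observation a year, the conditional expected
loss still vanishes almost surely.

Our results assume commitment, a stationary environment, informed players who
look only at the current year, and a single uninformed player. We have not
treated several uninformed price setters, whose markups would accumulate along
the chain. We also give no rate for the record rule and no lower bound for
$\beta>0$. Whether the lower bound can be made to hold in every equilibrium
remains open.

\begin{appendices}

\section{The subgame among the informed players}\label{app:subgame}

\begin{proof}[Proof of Lemma~\ref{lem:subgame}]
We follow \citet[Theorems~2 and~3]{ogaku}. Suppress $\theta$ and let
$W_i:=\sum_{j\ge i}U_j$. We show by backward induction that the equilibrium
lotteries of the subgame in which player $i$ faces $p^i$ are exactly those
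carried by the maximizers of $f:=W_i-p^i$. This is clear for $i=n$.

Assume the claim for $i+1$, and put $\overline W:=\ip{W_{i+1}}{\mu}$. If
player $i$ posts a normalized schedule $q$, his expected payoff is
\[
\mathbb E[f(\xi)]-\max(W_{i+1}-q)\le\mathbb E[f(\xi)]-\overline W .
\]
For $\varepsilon>0$, the normalized schedule
$q^\varepsilon:=W_{i+1}-\overline W-\varepsilon(f-\ip{f}{\mu})$ forces the
outcome to maximize $f$. Its payoff tends to $\max f-\overline W$ as
$\varepsilon\to0$. So $\mathbb E[f(\xi)]=\max f$ in every equilibrium.

Conversely, after $q^0$ every lottery is a continuation outcome. Select one
that is carried by the maximizers of $f$, and select any continuation
equilibrium after the other schedules. Then $q^0$ earns $\max f-\overline W$
and is optimal.
\end{proof}

\section{Compactness and duality}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:tools}]
(i) Since $\ell$ is uniformly continuous, $\mathcal M$ is compact by the
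Arzel\`a--Ascoli theorem. The set of plans is weakly compact. A plan $\gamma$
is a response to $m$ exactly when
$\int(\ell+m)\,d\gamma=\int\varphi_m\,d\pi$. This condition is closed in
$(m,\gamma)$, so $\mathcal A$ is compact.

Given $m\in C(K)$, put
$\tilde m(\xi):=\max_\theta\{\varphi_m(\theta)-\ell(\theta,\xi)\}$. Then
$\tilde m-\min\tilde m\in\mathcal M$. Moreover, $\tilde m\le m$ and
$\ell+\tilde m\ge\varphi_m$, so $\varphi_{\tilde m}=\varphi_m$. If $\xi$
minimizes $\ell(\theta,\cdot)+m$, it follows that $\tilde m(\xi)=m(\xi)$ and
that $\xi$ minimizes $\ell(\theta,\cdot)+\tilde m$. So a response $\gamma$ to
$m$ is a response to $\tilde m$, with
$\ip{\tilde m}{\nu_\gamma}=\ip{m}{\nu_\gamma}$ and
$\ip{\tilde m}{\mu}\le\ip{m}{\mu}$.

(ii) The formula for $G$ follows from (i). For a continuous cost on a product
of compact metric spaces, Kantorovich duality \citep[Theorem~5.10]{villani}
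states that $D(\mu)$ is the supremum of $\int\varphi\,d\pi-\ip{m}{\mu}$ over
continuous $\varphi$ and $m$ with $\varphi(\theta)-m(\xi)\le\ell(\theta,\xi)$.
Replace $\varphi$ by $\varphi_m$, then $m$ by $\tilde m$, and subtract
$\min\tilde m$ from both. This preserves feasibility and does not lower the
objective. So the supremum may be taken over the compact set $\mathcal M$,
where it is attained.

Both $G$ and $D$ are now maxima of affine functions of $\mu$ with slopes in
$-\mathcal M$. They are therefore convex and $1$-Lipschitz for $\|\cdot\|$.
Weak convergence implies convergence in $\|\cdot\|$ because $\mathcal M$ is
compact, and this gives continuity.

(iii) Fix $\theta$. Let $\xi$ minimize $\ell(\theta,\cdot)+m$, and let $\xi'$
minimize $\ell(\theta,\cdot)+(1-\varepsilon)m$. Adding the two optimality
inequalities gives $m(\xi')\ge m(\xi)$. Hence every response $\gamma'$ to
$(1-\varepsilon)m$ has $\ip{m}{\nu_{\gamma'}}\ge\ip{m}{\nu_\gamma}$, and its
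rent is at least $(1-\varepsilon)G(\mu)$.
\end{proof}

\section{Finite menus as risk-sharing problems}\label{app:realize}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
Take disjoint events $A_1,\dots,A_N$ of probability $1/(2N)$ each, with union
$A$. Let $X=-1_A$ and $\xi^j:=(-1_{A\setminus A_j},-1_{A_j})\in\Delta_X$.
Player~1 takes expectations under $\mathbb P$. Player~2 takes them under the
prior $Q_\theta$ whose density equals $1$ off $A$ and is constant on each
$A_j$, with
\[
Q_\theta(A_j)=\frac1{2N}
+\kappa\Big(\ell(\theta,j)-\frac1N\sum_{j'=1}^N\ell(\theta,j')\Big).
\]
For small $\kappa>0$, this is a probability measure for every $\theta$. Since
$U_1(\xi^j)$ does not depend on $j$ and $U_2(\theta,\xi^j)=-Q_\theta(A_j)$,
the shortfall is $\kappa\ell$.
\end{proof}

\section{Existence of equilibrium in the repeated games}\label{app:exist}

Consider the control problem in which player~1 picks a pair
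$(m,\gamma)\in\mathcal A$ each year.
\begin{itemize}
\item Under the renewal rule, the state is $\nu\in\mathcal P(K)$, the reward
is $\ip{m}{\nu_\gamma-\nu}$, and the next state is $\nu_\gamma$. By
\eqref{eq:value}, maximizing discounted rewards is equivalent to her
objective.
\item Under the record rule, the state is $(t,\mu)$ and the reward is
$\ip{U_1}{\mu}+\ip{m}{\nu_\gamma-\mu}$. The next state is
$(t+1,(t\mu+\delta_\xi)/(t+1))$, with $\xi$ drawn from $\nu_\gamma$.
\end{itemize}
In both cases the action set is compact, the reward is bounded and continuous,
and the transition is weakly continuous. The Bellman operator is therefore a
contraction on the bounded continuous functions of the state, and the
measurable maximum theorem gives an optimal Borel policy. By
Lemma~\ref{lem:tools}(i), allowing markups outside $\mathcal M$ does not raise
the value.

Let player~1 post the markup that this policy prescribes. Let the informed
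players answer it with the prescribed response, and answer any other markup by
a fixed selection of minimizers that is measurable in $(\theta,m)$. After
every history she then obtains the value of the control problem, and no
deviation gives her more. This is an equilibrium.

\end{appendices}

\end{document}
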